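\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Erl}{\mathit{Erl}}
\newcommand{\Bret}{B_{\mathrm{ret}}}
\newcommand{\Bpow}{B_{\mathrm{power}}}

\title{Occupancy Information in Loss Systems: Sharp Threshold, Blocking Exponents, and Power-of-$d$ Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ identical loss servers of fixed capacity $C\ge2$, with Poisson arrivals of rate $N\lambda$ and exponential service times of mean one. A job probes at most $d$ servers, and each probe compares an occupancy with at most $t$ thresholds. The case $t=1$ contains retrials, which only learn whether a server is full, and the case $t=C$ contains power-of-$d$. We determine how the least blocking probability depends on $t$ as $d\to\infty$, where the infimum is over all $N$, all sampling distributions and all memoryless monotone routing rules. Let $\lambda=C-\beta/d$. For $\beta<4$, the least blocking is asymptotic to $(4-\beta)/(Cd)$ for every $t$. For $\beta>4$, it equals $\exp(-\Gamma_t^{(1-4/\beta+o(1))d})$, where $\Gamma_t$ is an explicit integer that grows from $\Gamma_1=C+1$ to $\Gamma_C=2^C$. Occupancy information therefore cannot move the threshold $\beta=4$, but it sets the rate of decay beyond it. Power-of-$d$ is far from these optima: for $d\ge d_0(C)$ and every load, retrials over suitably sized tiers of servers have strictly smaller large-$N$ blocking than power-of-$d$ with the same $d$. We also compute the optimum among retrial policies exactly, for every $d$.
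\end{abstract}

\section{Introduction}

A dispatcher that probes a few servers per job has two design choices: where to probe, and how much to ask. Cuesta, Jonckheere, Prabhu and Brun \cite{CJPB} compare the two extreme answers to the second question in a loss system with uniform sampling. Retrial-of-$d$ asks only whether a server is full, while power-of-$d$ reads the occupancies and joins the smallest. They prove that power-of-$d$ never blocks more than retrial-of-$d$, and that an additional retrial reverses the order at high load. This leads to a more basic question: with a fixed budget of $d$ probes, what is the occupancy information worth when both kinds of policy are designed optimally?

We answer this question for $N$ servers of fixed capacity $C\ge2$, Poisson arrivals of rate $N\lambda$, exponential service times of mean one, and large $d$. Our policies have no memory and are \emph{monotone}: adding jobs to servers that were not selected does not change the decision. The sampling law is arbitrary, and may be nonuniform, correlated, or supported on a sparse graph. Let $B_t(\lambda,d)$ be the least stationary blocking probability, over all $N$ and all such policies, when each probe uses at most $t$ thresholds.

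Our first contribution is a sharp threshold that does not depend on $t$. Theorem~\ref{thm:threshold} gives $B_t$ up to an error $O(d^{-3/2})$, uniformly in the load. In particular, if $\lambda=C-\beta/d$, then
\[
B_t(\lambda,d)=\frac{(4-\beta)_+}{Cd}+O_\beta(d^{-3/2})\qquad\text{for every } t .
\]
Retrials attain this value. The mean-field blocking of power-of-$d$ is at least $(1-o(1))\log d/(Cd)$ for every fixed $\beta$.

Our second contribution is the decay rate beyond the threshold. For $\beta>4$, Theorem~\ref{thm:exponent} gives
\[
\log\log\frac1{B_t(\lambda,d)}\sim\Big(1-\frac4\beta\Big)\,d\,\log\Gamma_t,
\qquad
\Gamma_t=\max_{g_1+\dots+g_t=C}\ \prod_{l=1}^t(1+g_l),
\]
where the $g_l$ are positive integers. At a fixed load $\lambda<C$, the same holds without the factor $1-4/\beta$. Thus a fraction $4/\beta$ of the probes is needed to keep the servers filled, whatever the probes report. Each remaining probe multiplies $\log(1/B_t)$ by about $\Gamma_t$. This factor is $C+1$ for one threshold, $\lfloor (C+2)^2/4\rfloor$ for two, and $2^C$ for complete information.

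Our third contribution is that the ordering in \cite{CJPB} depends on uniform sampling. Send the $j$th attempt to the $j$th of $d$ disjoint tiers of servers. If $d\ge d_0(C)$, then at every load there are tier sizes for which this policy blocks strictly less than power-of-$d$ as $N\to\infty$ (Theorem~\ref{thm:power}). Finally, tiers are exactly optimal among retrial policies, for every $d$ and every load (Theorem~\ref{thm:exact}).

The constructions build on known ideas. Tiers are the progressive gradings of telephony \cite{Syski} and the multilevel tables of hashing \cite{BK}. For tables without deletions, they give optimal worst-case expected probe counts among greedy schemes, up to constants \cite{FKK}. A cascade of Erlang formulas is used in \cite{Petkus} to model such a table with deletions. Our use of several thresholds adapts V\"ocking's Always-Go-Left rule \cite{Vocking}, and the value $\Gamma_C=2^C$ reflects the generalized Fibonacci growth in his upper and lower bounds for balls and bins. Threshold queries in that model are studied in \cite{LS}.

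For systems with departures, the closest earlier bound that we know is due to Kanizo, Hay and Keslassy \cite{KHK}. It is an Erlang-type bound, in a fluid model, for a given \emph{average} number of probes. Power-of-$d$ loss systems are analyzed in \cite{Xie} for fixed $d$ and in \cite{MBLW} for growing $d$. Dispatchers with memory \cite{GTZ,BBL} lie outside our class. Our lower bounds concern a hard limit on the number of probes, hold for every finite $N$, and assume no independence between servers. They rest on Harris's correlation inequality \cite{Harris}, which is why we need monotone rules and exponential service. We make no claim of optimality without these two assumptions.

\subsection*{Organization}
Section~\ref{sec:model} defines the policies and Section~\ref{sec:tiers} analyzes tiers. The threshold is obtained in Section~\ref{sec:threshold} and the exponents in Section~\ref{sec:exponent}. Section~\ref{sec:power} treats power-of-$d$, Section~\ref{sec:exact} the exact optimum for retrials, and Section~\ref{sec:numerics} a numerical example. Auxiliary lemmas are proved in Section~\ref{sec:proofs}.

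\section{Description of the model}\label{sec:model}

Each of $N$ servers holds at most $C\ge2$ jobs. Jobs arrive as a Poisson process of rate $N\lambda$, and their service times are independent exponentials of mean one. The state is the occupancy vector $x\in\{0,\dots,C\}^N$. Unless we say otherwise, implicit constants depend only on $C$.

A \emph{test} is a pair $(i,k)$ formed by a server $i$ and a threshold $1\le k\le C$. It \emph{passes} if $x_i<k$ and \emph{fails} otherwise.

\begin{definition}
Let $1\le t\le C$. A \emph{list} is a sequence of tests that involves at most $d$ servers, each of them at most $t$ times and with increasing thresholds. A \emph{$(d,t)$-policy} consists of a number $N$ and a probability law $\nu$ on lists. Each job independently draws a list from $\nu$ and joins the server of the first test that passes. It is rejected if all tests fail. We speak of a \emph{retrial policy} when all thresholds equal $C$.
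\end{definition}

Retrial-of-$d$ is a retrial policy. Power-of-$d$ tests its sampled servers in random order at threshold $1$, then at threshold $2$, and so on. Let $B_t(\lambda,d)$ and $\Bret(\lambda,d)$ be the infima of the stationary blocking probability over all $(d,t)$-policies and over all retrial policies, respectively. Then
\[
B_C\le\dots\le B_1\le\Bret .
\]

\begin{remark}
Lists describe all monotone rules, including adaptive ones. Suppose that a deterministic rule reads at most $d$ occupancies, and that its decision (a nonfull server, or rejection) is unchanged when jobs are added to servers other than the selected one. Feed jobs into the empty system, without departures, until the first rejection. Record the test $(i,k)$ whenever server $i$ receives its $k$th job. By monotonicity, the rule agrees with this list in every state. In the final state, removing a job from any listed server changes the decision, so the rule must read all listed servers. There are therefore at most $d$ of them.
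\end{remark}

The empty state is reachable from every state, so the stationary law is unique. Let $X$ have this law, let $p_{i,k}=\Prob(X_i\ge k)$, and let $B$ be the blocking probability. Arrivals see the stationary law. Level crossing and Little's law give
\begin{gather}
\text{the rate of jobs that raise $X_i$ from $k-1$ to $k$ is } k\,\Prob(X_i=k),\label{eq:flow}\\
\lambda(1-B)=\frac1N\sum_i\E X_i.\label{eq:little}
\end{gather}
We only consider lists in the support of $\nu$. Repeated arrivals with such a list make all its tests fail, so this event has positive stationary probability.

\begin{lemma}\label{lem:assoc}
Under any policy, $\E[f(X)g(X)]\ge\E f(X)\,\E g(X)$ for all nondecreasing functions $f,g$.
\end{lemma}

\begin{proof}
If $x\le y$ and $x_i=y_i$, a list that selects $i$ in state $x$ also selects $i$ in state $y$. The departure rate at $i$ depends only on $x_i$. Hence the chain is stochastically monotone. By Harris's theorem \cite{Harris}, a monotone chain on a finite partially ordered set that jumps only between comparable states preserves the stated inequality. Start from the empty state and let time tend to infinity.
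\end{proof}

We write $\Erl_k(a)=(a^k/k!)/\sum_{j=0}^k a^j/j!$ and
\[
c_k(r)=1/\Erl_k^{-1}(r)\quad(0<r<1),\qquad c_k(1)=0,\qquad c=c_C .
\]
Thus $c(r)$ is the number of servers per unit of Poisson traffic that produces blocking $r$. Since $\Erl_C(a)\le a$, we have $c(r)\le1/r$. Define $\omega$ by
\begin{equation}\label{eq:omega}
C\,c(1-h)=h\,(1+\omega(h)).
\end{equation}
This is the ratio of mean idle capacity to mean occupancy for an Erlang server with blocking $1-h$. With $u=c(1-h)$, the Erlang formula reads $h/(1-h)=Cu+C(C-1)u^2+\dots+C!\,u^C$. Inverting this relation shows that $\omega$ is analytic near $0$ and that
\begin{equation}\label{eq:omegaexp}
\omega(h)=h/C+O(h^2),\qquad 0\le h\le 3/4 .
\end{equation}

\section{Tiered retrials}\label{sec:tiers}

All our upper bounds use the following comparison, proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:couple}
Let $T$ be a set of servers, and let $k\ge0$, $g\ge1$, $k+g\le C$ and $u>0$. Suppose that each server of $T$ receives jobs at rate at most $u_N(X)$ whenever it holds at least $k$ jobs. Let $s$ be the fraction of servers of $T$ with at least $k+g$ jobs. Then
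\[
\E(s-\pi)_+\le\E(u_N(X)-u)_++|T|^{-1/2}
\]
holds with $\pi=u^g$, and also with $\pi=\Erl_C(u)$ if $g=C$.
\end{lemma}

Given positive $\alpha_1,\dots,\alpha_n$ with sum at most one, form disjoint tiers $T_j$ of $\lfloor\alpha_jN\rfloor$ servers. Under \emph{tiered retrial}, attempt $j$ goes to a uniform server of $T_j$. Put
\begin{equation}\label{eq:tiers}
S_0=1,\qquad S_j=S_{j-1}\,\Erl_C(\lambda S_{j-1}/\alpha_j).
\end{equation}
Equivalently, $\alpha_j=\lambda S_{j-1}c(S_j/S_{j-1})$. For $0<b\le1$, this suggests the definition
\[
K_n(b)=\min\Big\{\sum_{j=1}^nS_{j-1}\,c(S_j/S_{j-1}):\ 1=S_0\ge S_1\ge\dots\ge S_n=b\Big\}.
\]

\begin{prop}\label{prop:tiers}
Let $P_j$ be the stationary fraction of full servers in $T_j$. Then $\E(P_j-S_j/S_{j-1})_+\to0$ as $N\to\infty$, and the upper limit of the blocking probability is at most $S_n$. Consequently, for $0<b<1$, the inequality $\lambda K_d(b)\le1$ implies $\Bret\le b$, and $\lambda K_d(b)<1$ implies $\Bret<b$.
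\end{prop}

\begin{proof}
A nonfull server of $T_j$ receives jobs at rate $N\lambda P_1\cdots P_{j-1}/|T_j|$. Apply Lemma~\ref{lem:couple} inductively in $j$, with $k=0$, $g=C$ and $u=\lambda S_{j-1}/\alpha_j$. The blocking probability is $\E[P_1\cdots P_n]$, which gives the first claims. For the last sentence, take the tiers of a minimizing sequence and omit those of size zero. If $\lambda K_d(b)<1$, add the unused servers to the last tier.
\end{proof}

\begin{lemma}\label{lem:cost}
For $n^{-2}\le b\le1$,
\[
C\,K_n(b)\le 1-b+\frac{4(1-\sqrt b)^2}{Cn}+O(n^{-3/2}).
\]
\end{lemma}

\begin{proof}
Assume $b<1$. Take $\sqrt{S_j}=1-j\delta$ with $\delta=(1-\sqrt b)/n\le\sqrt b$, and let $h_j=1-S_j/S_{j-1}$. Then $h_j\le3/4$ and $h_j\le2\delta/\sqrt{S_{j-1}}$. Also $\sqrt{S_{j-1}}\ge(n-j+1)\delta$. By \eqref{eq:omega} and \eqref{eq:omegaexp},
\[
CK_n(b)\le1-b+\sum_jS_{j-1}h_j\,\omega(h_j)\le1-b+\frac{4n\delta^2}C+O\Big(\sum_{j=1}^n\frac{\delta^2}{n-j+1}\Big).\qedhere
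\]
\end{proof}

\section{The threshold}\label{sec:threshold}

By \eqref{eq:little}, every policy has blocking at least $B_0=(1-C/\lambda)_+$. The next theorem gives the additional cost of the limit on probes.

\begin{theorem}\label{thm:threshold}
Uniformly in $\lambda>0$ and $1\le t\le C$,
\[
B_t(\lambda,d)=\Big(1-\frac C\lambda+\frac{4(1-\sqrt{B_0})^2}{Cd}\Big)_++O(d^{-3/2}).
\]
The same formula holds for $\Bret(\lambda,d)$.
\end{theorem}

The lower bound comes from an inequality that we will use again for the exponents. It says that little capacity can be idle only if the lists contain many servers that are almost always full. Let $h_i=\Prob(X_i<C)$. Given $0<\kappa<1$, call server $i$ \emph{saturated} if $h_i\le\kappa$, and let $n_L$ be the number of saturated servers in the list $L$.

\begin{prop}\label{prop:saturated}
For any $(d,t)$-policy with blocking $B$, the quantity $w=C(B-1+C/\lambda)$ satisfies
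\[
w\,\Big(\E_\nu n_L+\frac4\kappa\Big)\ge4(1-\kappa)\big(1-\sqrt{B+w}\big)_+^2 .
\]
\end{prop}

\begin{proof}
Fix a list $L$. Let $i_1,\dots,i_n$ be the servers that it tests at threshold $C$, in the order of these tests. For a job with list $L$, let $\theta_j$ be the probability that it takes the last free place of $i_j$. Let $\varepsilon_L$ be the probability that it is accepted without filling its server, and $B_L$ the probability that it is rejected.

By \eqref{eq:little}, $w=\frac C{N\lambda}\sum_i\E(C-X_i)\ge\frac C{N\lambda}\sum_ih_i$. By \eqref{eq:flow}, jobs fill server $i$ at rate $Cp_{i,C}\le C$, and they enter it without filling it at rate at most $Ch_i$. Therefore
\begin{equation}\label{eq:budget}
\E_\nu\sum_j\theta_jh_{i_j}\le w,\qquad\E_\nu\varepsilon_L\le w .
\end{equation}

Put $R_j=1-\theta_1-\dots-\theta_j$, so that $R_0=1$ and $R_n=B_L+\varepsilon_L>0$. Let $F_j$ be the event that $i_1,\dots,i_j$ are all full. A job can fill $i_j$ only on $F_{j-1}\setminus F_j$. Hence $\theta_j\le\Prob(F_{j-1})-\Prob(F_j)$, and summing gives $\Prob(F_j)\le R_j$. Lemma~\ref{lem:assoc} now yields
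\begin{equation}\label{eq:hazard}
\theta_j\le\Prob(F_{j-1},\,X_{i_j}<C)\le R_{j-1}h_{i_j}.
\end{equation}

Fix $\gamma>0$, and let $\eta=2\gamma\sqrt{1-\kappa}$ and $\psi(s)=\min(\kappa,\eta/\sqrt s)$. If $i_j$ is not saturated, then $\int_{R_j}^{R_{j-1}}\psi\le\kappa\theta_j\le\theta_jh_{i_j}$. If it is saturated, then $R_j\ge(1-\kappa)R_{j-1}$ by \eqref{eq:hazard}, and so
\[
\int_{R_j}^{R_{j-1}}\psi\le\frac{2\gamma\theta_j}{\sqrt{R_{j-1}}}\le\frac{\theta_j^2}{R_{j-1}}+\gamma^2\le\theta_jh_{i_j}+\gamma^2 .
\]
Since $\int_0^\infty(\eta/\sqrt s-\kappa)_+\,ds=\eta^2/\kappa$, summing over $j$ gives
\[
\sum_j\theta_jh_{i_j}+n_L\gamma^2\ge2\eta\big(1-\sqrt{R_n}\big)-\eta^2/\kappa .
\]
Average over $L$, using \eqref{eq:budget} and the concavity of the square root. We obtain
\[
w\ge4\gamma\sqrt{1-\kappa}\,\big(1-\sqrt{B+w}\big)-\gamma^2\big(\E_\nu n_L+4/\kappa\big).
\]
Optimizing over $\gamma$ completes the proof.
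\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We may assume $d\ge2$. Every policy has $B=1-C/\lambda+w/C$ and $B\ge0$. For the lower bound it thus suffices to show that
\[
w\ge4(1-\sqrt{B_0})^2/d-O(d^{-3/2}).
\]
This is clear if $w\ge4/d$. Otherwise $\sqrt{B+w}\le\sqrt{B_0}+\sqrt{8/d}$, and the claim follows from Proposition~\ref{prop:saturated} with $\kappa=d^{-1/2}$ and $n_L\le d$.

For the upper bound, let $b$ be the main term of the theorem plus $Md^{-3/2}$, with $M\ge1$. We may assume $b<1$. Since $b\ge\max(B_0,d^{-2})$, Lemma~\ref{lem:cost} gives
\[
CK_d(b)\le C/\lambda-Md^{-3/2}+O(d^{-3/2}).
\]
For a large enough constant $M$, Proposition~\ref{prop:tiers} gives $\Bret\le b$.
\end{proof}

\section{Blocking exponents}\label{sec:exponent}

Recall that $\Gamma_t$ is the maximum of $\prod_{l=1}^t(1+g_l)$ over positive integers with sum $C$. Allowing fewer factors or a smaller sum does not increase this maximum.

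\begin{theorem}\label{thm:exponent}
Fix $1\le t\le C$. Suppose that $\liminf\lambda_d>0$ and $d(C-\lambda_d)\to\beta\in(4,\infty]$. Then
\[
\lim_{d\to\infty}\frac1d\log\log\frac1{B_t(\lambda_d,d)}=\Big(1-\frac4\beta\Big)\log\Gamma_t ,
\]
where $4/\infty=0$. The limit for $\Bret$ is the same as for $B_1$.
\end{theorem}

\subsection{Lower bound on blocking}

Write the tests of a list as $(i_n,k_n)$, $n=1,2,\dots$. Let $k_n'$ be the previous threshold used for server $i_n$ in that list, or $0$ if there is none, and put $g_n=k_n-k_n'$. Let $U_n$ be the probability that the first $n$ tests fail.

\begin{lemma}\label{lem:gaps}
Every $(d,t)$-policy satisfies
\[
\E_\nu\sum_nU_{n-1}\,(p_{i_n,k_n})^{-1/g_n}\le C^2(C+1)(d+1/\lambda).
\]
\end{lemma}

\begin{proof}
Fix a server $i$ and integers $0\le k'<k\le C$. Let $a(x)$ be the rate of jobs that, in state $x$, reach a test with $(i_n,k_n',k_n)=(i,k',k)$. The function $a$ is nondecreasing and vanishes when $x_i<k'$. It is bounded by $\Lambda_i=N\lambda\,\nu\{L\text{ involves }i\}$. When $x_i<k$, all these jobs enter server $i$.

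Put $f=a(X)/(1+\Lambda_i)$, so that $f\le a(X)$ and $f\le1$. For $k'\le l<k$, \eqref{eq:flow} gives
\[
\E[f\,\one\{X_i\ge l\}]\le\sum_{j=l+1}^kj\,\Prob(X_i=j)+p_{i,k}\le(C+1)\,p_{i,l+1}.
\]
The left side equals $\E f$ when $l=k'$. By Lemma~\ref{lem:assoc}, it is always at least $p_{i,l}\,\E f$. Iterating, we find $p_{i,k}\ge(\E f/(C+1))^{k-k'}$, that is,
\[
\E a(X)\le(C+1)(1+\Lambda_i)\,(p_{i,k})^{1/(k-k')} .
\]
Divide by the last factor and sum over the triples $(i,k',k)$ that occur in some list. Then divide by $N\lambda$ and use $\sum_i\Lambda_i\le N\lambda d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}, lower bound on blocking]
We show that
\[
\log(1/B)\le\Gamma_t^{(1-4/\beta+o(1))d}
\]
uniformly over all $(d,t)$-policies. We may assume $B\le d^{-2}$ and $d\ge4$. Take $\kappa=d^{-1/2}$ and write $\bar n=\E_\nu n_L$. If $\beta<\infty$, then $w=(\beta+o(1))/d$, and Proposition~\ref{prop:saturated} gives
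\begin{equation}\label{eq:nbar}
\bar n\ge(4/\beta-o(1))\,d .
\end{equation}
For $\beta=\infty$ this is trivial.

Markov's inequality applied to $d-n_L$ shows that $\nu\{n_L\ge\bar n-1\}\ge1/(d+1)$. Put
\[
A=2(d+1)\,C^2(C+1)(d+1/\lambda_d)=O(d^2),
\]
where the constant also depends on $\liminf\lambda_d$. By Lemma~\ref{lem:gaps} and Markov's inequality, a set of lists of $\nu$-measure at least $1/(2d+2)$ satisfies both
\[
n_L\ge\bar n-1\qquad\text{and}\qquad p_{i_n,k_n}\ge(U_{n-1}/A)^{g_n}\ \text{ for all }n.
\]

Fix such a list and put $z_n=\log(A/U_n)>0$. Lemma~\ref{lem:assoc} gives $U_n\ge U_{n-1}\,p_{i_n,k_n}$, and hence $z_n\le(1+g_n)z_{n-1}$. If $i_n$ is saturated, then $p_{i_n,k_n}\ge1/2$, and we use $z_n\le z_{n-1}+\log2$ instead. The product of the factors $1+g_n$ over the tests of one server is at most $\Gamma_t$. At most $d-\bar n+1$ servers of the list are not saturated, and there are at most $dC$ tests. The rejection probability $B_L$ therefore satisfies
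\[
\log(1/B_L)\le\Gamma_t^{\,d-\bar n+1}\,(\log A+dC\log2).
\]
Since $B=\E_\nu B_L$, the claim follows from \eqref{eq:nbar}.
\end{proof}

\subsection{A matching policy}

The other half of Theorem~\ref{thm:exponent} follows from the next proposition on letting $\tau\downarrow4/\beta$, with $4/\tau<\beta'<\beta$.

\begin{prop}\label{prop:construct}
Fix $0<\tau<1$ and $\beta'>4/\tau$. For $d\ge d_1(C,\tau,\beta')$ and all $0<\lambda\le C-\beta'/d$,
\[
\log_2\frac1{B_t(\lambda,d)}\ge\Gamma_t^{(1-\tau)d-4}.
\]
For $t=1$ the bound is achieved by tiered retrial, so it also holds for $\Bret$.
\end{prop}

\begin{proof}
In this proof, constants may depend on $\tau$ and $\beta'$. The policy has two stages.

\emph{First stage.} Let $n=\lceil\tau d\rceil$. Use tiered retrial with the $n$ tiers of Lemma~\ref{lem:cost} for $b=n^{-2}$, followed by one tier with $S_{n+1}/S_n=n^{-1/2}$. The last tier takes a fraction $\lambda n^{-2}c(n^{-1/2})\le Cn^{-3/2}$ of the servers. The total fraction used is at most
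\[
\Big(1-\frac{\beta'}{Cd}\Big)\Big(1+\frac4{C\tau d}\Big)+O(d^{-3/2})\le1-\frac\epsilon d
\]
for some $\epsilon>0$ and all large $d$. Moreover, $S_{n+1}=n^{-5/2}$.

\emph{Second stage.} From the remaining servers, form $m=d-n-1\ge2$ tiers $T'_1,\dots,T'_m$, each of size $\lfloor\epsilon N/d^2\rfloor$. Let $g_1,\dots,g_t$ attain $\Gamma_t$, and put $k_l=g_1+\dots+g_l$ and $k_0=0$. A job that fails in the first stage samples one server uniformly from each new tier. It tests them in order at threshold $k_1$, then in order at threshold $k_2$, and so on up to $k_t=C$.

The second stage does not affect the first. Let $\Lambda_N=N\lambda P_1\cdots P_{n+1}/|T_1'|$. For large $d$ we have $\lambda S_{n+1}d^2/\epsilon\le1/2$, so Proposition~\ref{prop:tiers} gives $\E(\Lambda_N-1/2)_+\to0$ as $N\to\infty$.

Let $s_{j,l}$ be the fraction of servers of $T'_j$ with at least $k_l$ jobs. A server of $T_j'$ with at least $k_{l-1}$ jobs can only be selected at threshold $k_l$ or higher. It therefore receives jobs at rate at most
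\[
\Lambda_N\prod_{j'<j}s_{j',l}\prod_{j'>j}s_{j',l-1}.
\]
Define $y_{j,0}=0$ and
\[
y_{j,l}=g_l\Big(1+\sum_{j'<j}y_{j',l}+\sum_{j'>j}y_{j',l-1}\Big).
\]
Lemma~\ref{lem:couple}, applied inductively in the order of the tests, gives $\E(s_{j,l}-2^{-y_{j,l}})_+\to0$.

The recursion implies $y_{1,l}\ge\max(1,y_{m,l-1})$ and $\sum_{j'\le j}y_{j',l}\ge(1+g_l)^{j-1}y_{1,l}$. Hence $y_{m,l}\ge(1+g_l)^{m-2}y_{1,l}$, and so $y_{m,t}\ge\Gamma_t^{m-2}$. The blocking probability is at most $\E s_{m,t}$, and $m-2\ge(1-\tau)d-4$.
\end{proof}

\section{Comparison against power-of-$d$}\label{sec:power}

As $N\to\infty$, the blocking probability of power-of-$d$ converges to $\Bpow=q_C^d$, where $1=q_0\ge\dots\ge q_C\ge q_{C+1}=0$ is the unique solution of
\begin{equation}\label{eq:power}
k(q_k-q_{k+1})=\lambda(q_{k-1}^d-q_k^d),\qquad1\le k\le C;
\end{equation}
see \cite{Xie}. Let $I=C-\sum_{k\ge1}q_k$ be the mean idle capacity. Summing \eqref{eq:power} gives
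\begin{equation}\label{eq:powerlittle}
I=C-\lambda(1-\Bpow)\ge1-\Bpow^{1/d}.
\end{equation}
For $\lambda=C-\beta/d$ with $\beta$ fixed, this implies $\Bpow\ge(1-o(1))\log d/(Cd)$. Indeed, if $\Bpow\le(1-\epsilon)\log d/(Cd)$, the middle term of \eqref{eq:powerlittle} is at most $(1-\epsilon+o(1))\log d/d$, while the last is at least $(1-o(1))\log d/d$.

Equation \eqref{eq:power} also gives $(C+\lambda)q_k\ge\lambda q_{k-1}^d$. Hence
\begin{equation}\label{eq:powerlower}
\Bpow\ge(\lambda/(2C))^{Cd^C}\qquad\text{for }\lambda\le C .
\end{equation}
At a fixed load below capacity, $\log(1/\Bpow)$ thus grows at most polynomially in $d$, whereas $\log(1/\Bret)$ grows exponentially. The advantage of tiers in fact extends to all loads at once.

\begin{theorem}\label{thm:power}
There is $d_0=d_0(C)$ such that, for all $d\ge d_0$ and all $\lambda>0$, some tiered retrial policy with at most $d$ tiers has blocking probability whose upper limit, as $N\to\infty$, is strictly less than $\Bpow$.
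\end{theorem}

We use two estimates, proved in Section~\ref{sec:proofs}. The first bounds what power-of-$d$ gains from occupancy information, and the second shows what is gained from unequal tiers. Write
\[
\ell=\log(1/\Bpow),\qquad z=\ell/d,\qquad v=\min(\ell,1),\qquad\Omega(z)=\omega(1-e^{-z}).
\]
Both lemmas hold for $d\ge2$ and $z\le z_0$, where $z_0>0$ is a small constant that depends only on $C$.

\begin{lemma}\label{lem:powergain}
We have $C/\lambda\ge(1-\Bpow)\big[1+\Omega(z)(1-O(zv))\big]$.
\end{lemma}

\begin{lemma}\label{lem:tiergain}
We have $CK_d(\Bpow)\le(1-\Bpow)\big[1+\Omega(z)(1-v^2/800)\big]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Note that $z/v=\max(1/d,z)$. After decreasing $z_0$, the two lemmas give $\lambda K_d(\Bpow)<1$ whenever $z\le z_0$ and $d$ is large. Proposition~\ref{prop:tiers} settles this case.

Now let $z>z_0$, and put $\sigma=(1-e^{-z_0})/2$. By \eqref{eq:powerlittle}, $\lambda(1-e^{-z_0d})\le C-2\sigma$. Hence $\lambda\le C-\sigma$ for large $d$.

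If $\lambda\ge d^{-2}$, apply Proposition~\ref{prop:construct} with $t=1$, $\tau=1/2$ and $\beta'=9$. It gives limiting blocking at most $2^{-(C+1)^{d/2-4}}$. For large $d$ this is less than $(2Cd^2)^{-Cd^C}$, which is at most $\Bpow$ by \eqref{eq:powerlower}.

If $\lambda<d^{-2}$, take $d$ equal tiers. By \eqref{eq:tiers}, $\lambda dS_j\le(\lambda dS_{j-1})^{C+1}$. For large $d$, this and \eqref{eq:powerlower} give
\[
S_d\le(\lambda d)^{(C+1)^d-1}\le\lambda^{((C+1)^d-1)/2}<\lambda^{2Cd^C}\le\Bpow .\qedhere
\]
\end{proof}

\section{Exact optimum among retrial policies}\label{sec:exact}

For retrials, the lower bound can be made exact. No finite system improves on the best tiers, whatever the correlations between its attempts.

\begin{theorem}\label{thm:exact}
For all $d\ge1$ and $\lambda>0$, the blocking probability $B$ of every retrial policy satisfies $\lambda K_d(B)\le1$. Hence $\Bret(\lambda,d)=\inf\{b\in(0,1]:\lambda K_d(b)\le1\}$.
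\end{theorem}

Harel \cite{Harel} proved that the Erlang loss formula is convex in the service rate, that is, $u\mapsto\Erl_k(1/u)$ is convex. Its inverse $c_k$ is therefore convex and decreasing.

Divide each server into $C$ slots, and let an accepted job occupy the free slot of lowest index. This is a retrial policy for $NC$ servers of capacity one, and the proof of Lemma~\ref{lem:assoc} applies to it. Fix a server $i$ that occurs in some list. Let $m_k$ be the mean number of busy slots among its first $k$, with $m_0=0$, and let $p_k$ be the probability that these $k$ slots are all busy. The next two lemmas are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:slot}
For $1\le k\le C$, we have $m_k-m_{k-1}\le p_k(k-m_{k-1})$.
\end{lemma}

\begin{lemma}\label{lem:erlang}
For $k\ge2$ and $0<p<1$ there is $\vartheta\in(0,1)$ such that, whenever $p\le r\le r'\le1$,
\[
c_k(r)\le\vartheta\,c_{k-1}(r')+\frac{1-\vartheta}k\Big(\frac{r'-r}p+1-r'\Big).
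\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For a list $L$ that involves $i$, let $A_L$ be the event that all servers before $i$ are full. Put $\lambda_L=N\lambda\nu(L)\Prob(A_L)$. Let $r_{L,k}$ be the probability, given $A_L$, that the first $k$ slots of $i$ are busy, with $r_{L,0}=1$. Then $r_{L,k}\ge p_k$ by Lemma~\ref{lem:assoc}, and $m_k=\sum_L\lambda_L(1-r_{L,k})$ by flow balance. Lemma~\ref{lem:slot} can thus be written as
\begin{equation}\label{eq:slotsum}
\sum_L\frac{\lambda_L}k\Big(\frac{r_{L,k-1}-r_{L,k}}{p_k}+1-r_{L,k-1}\Big)\le1 .
\end{equation}
We claim that $\sum_L\lambda_Lc_k(r_{L,k})\le1$ for all $k\le C$. For $k=1$ this follows from \eqref{eq:slotsum}, because $c_1(r)=(1-r)/r$. The induction step follows from \eqref{eq:slotsum} and Lemma~\ref{lem:erlang} with $p=p_k$.

Let $S^L_j$ be the probability that the first $j$ servers of $L$ are full, extended as a constant beyond the end of the list. Summing the claim for $k=C$ over all servers gives
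\[
\lambda\,\E_\nu\sum_{j=1}^dS^L_{j-1}\,c\big(S^L_j/S^L_{j-1}\big)\le1 .
\]
The function $(x,y)\mapsto x\,c(y/x)$ is convex. By Jensen's inequality, the same bound holds for the sequence $\E_\nu S^L_j$, whose last term is $B$. Thus $\lambda K_d(B)\le1$. Proposition~\ref{prop:tiers} gives the converse.
\end{proof}

\section{Numerics}\label{sec:numerics}

Table~\ref{tab} illustrates the comparison at small $d$, for $C=2$ and $\lambda=1$. The first two rows come from the fixed-point equation of \cite{CJPB} and from \eqref{eq:power}. The last row is $S_d$ from \eqref{eq:tiers}, with tier sizes proportional to $d,d-1,\dots,1$. These sizes are suggested by Lemma~\ref{lem:cost} and have not been optimized. In this example, tiers overtake power-of-$d$ at $d=3$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
$d$&2&3&4&5&6\\
\hline
Retrial-of-$d$&$6.8\cdot10^{-2}$&$2.2\cdot10^{-2}$&$7.0\cdot10^{-3}$&$2.1\cdot10^{-3}$&$6.3\cdot10^{-4}$\\
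Power-of-$d$&$5.3\cdot10^{-2}$&$1.1\cdot10^{-2}$&$1.6\cdot10^{-3}$&$2.0\cdot10^{-4}$&$2.2\cdot10^{-5}$\\
Tiered retrial&$5.7\cdot10^{-2}$&$9.8\cdot10^{-3}$&$4.2\cdot10^{-4}$&$6.5\cdot10^{-7}$&$7.4\cdot10^{-13}$\\
\hline
\end{tabular}
\caption{Mean-field blocking probabilities for $C=2$ and $\lambda=1$.}\label{tab}
\end{table}

\section{Additional proofs}\label{sec:proofs}

\subsection{Proof for Section~\ref{sec:tiers}}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
For $i\in T$, the process $Y_i=(X_i-k)_+$ increases at rate at most $u_N$ and decreases at rate at least $Y_i$. Couple it with an M/M/$C$/$C$ queue $\tilde X_i$ of load $u$, matching upward jumps at the smaller of their two rates, and likewise downward jumps. The queues $\tilde X_i$ are independent, since each has autonomous rates and no two jump together. Take a stationary version of the joint chain.

The difference $D_i=(Y_i-\tilde X_i)_+$ increases at rate at most $(u_N-u)_+$ and decreases at rate at least $D_i$. Therefore $\E D_i\le\E(u_N-u)_+$. Moreover,
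\[
s\le|T|^{-1}\sum_{i\in T}\big(\one\{\tilde X_i\ge g\}+D_i\big).
\]
The average of the indicators has standard deviation at most $|T|^{-1/2}$. Its mean is $\Erl_C(u)$ when $g=C$. The mean is always at most $u^g$, because $u^j/j!\le u^g\,u^{j-g}/(j-g)!$ for $j\ge g$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:power}}

We write $B=\Bpow=e^{-\ell}$ in this subsection.

\begin{proof}[Proof of Lemma~\ref{lem:powergain}]
By \eqref{eq:power}, the probabilities $\rho_k=q_k-q_{k+1}$ satisfy $(k+1)\rho_{k+1}=a_k\rho_k$, where
\[
a_k=\lambda\sum_{j=0}^{d-1}q_k^j\,q_{k+1}^{d-1-j}\in[\lambda dB,\lambda d],\qquad0\le k<C .
\]
Let $a=\Erl_C^{-1}(q_C)$, and let $\tilde\rho$ be the Erlang distribution of load $a$, with mean idle capacity $\tilde I$. We have
\[
\rho_{C-n}=q_C\prod_{k=C-n}^{C-1}\frac{k+1}{a_k},\qquad\tilde\rho_{C-n}=q_C\prod_{k=C-n}^{C-1}\frac{k+1}a .
\]
Both distributions have total mass one, so $a\ge\min_ka_k$. It follows that $a/a_k\ge B$ for all $k$, and hence $\rho_{C-n}\ge B^C\tilde\rho_{C-n}$. With $h=1-q_C\le z$,
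\[
I=h+\sum_{n\ge2}(n-1)\rho_{C-n}\ge h+B^C(\tilde I-h).
\]
By \eqref{eq:omegaexp}, $\tilde I=C\omega(h)/(1+\omega(h))=h+O(h^2)$. Also $1-B^C\le Cv$. Thus $I\ge\tilde I(1-O(zv))$, and for small $z_0$,
\[
\frac I{C-I}\ge\frac{\tilde I}{C-\tilde I}\,(1-O(zv))=\Omega(z)(1-O(zv)).
\]
Finally, \eqref{eq:powerlittle} gives $C/\lambda=(1-B)\big(1+I/(C-I)\big)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tiergain}]
If $S_j=S_{j-1}e^{-z_j}$ and $\sum_jz_j=\ell$, then \eqref{eq:omega} gives
\[
CK_d(B)\le1-B+\sum_j(S_{j-1}-S_j)\,\Omega(z_j).
\]
Let $\delta=v/20$, $n=\lfloor d/2\rfloor$ and $y=nz\in[\ell/3,\ell/2]$. Take $z_j=z(1-\delta)$ for the first $n$ indices and $z_j=z(1+\delta)$ for the last $n$. If $d$ is odd, take $z_j=z$ for the middle index. The sum above equals $(1-B)\Omega(z)-A_-D_-+A_+D_+$, where
\[
A_-=1-e^{-y(1-\delta)},\qquad A_+=e^{-\ell+y(1+\delta)}\big(1-e^{-y(1+\delta)}\big),\qquad D_\pm=|\Omega(z\pm\delta z)-\Omega(z)| .
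\]
Near $0$, the derivative $\Omega'$ is close to $1/C$ and $\log\Omega'$ is Lipschitz. For small $z_0$ we therefore have $D_+\le e^\delta D_-$ and $D_-\ge\delta\,\Omega(z)/2$. By concavity of $1-e^{-x}$,
\[
\frac{1-e^{-y(1+\delta)}}{1-e^{-y(1-\delta)}}\le\frac{1+\delta}{1-\delta}\le e^{3\delta}.
\]
Since $\delta\le\min(\ell,1)/20$, we obtain
\[
\log\frac{A_+D_+}{A_-D_-}\le-\frac\ell2+\frac{\ell\delta}2+4\delta\le-\frac\ell4 .
\]
Moreover, $A_-\ge1-e^{-\ell/4}\ge(1-B)/4$ and $1-e^{-\ell/4}\ge v/5$. Hence $A_-D_--A_+D_+\ge(1-B)\,\Omega(z)\,v^2/800$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
For $k=1$ there is equality. Let $n=k-1\ge1$. Let $Z$ be the number of busy slots among the first $n$ of server $i$, let $\zeta$ indicate that slot $k$ is busy, and let $\xi$ be the state of the other servers.

While $Z<n$, server $i$ is not full. The process $\xi$ then evolves as a monotone chain, with a generator $\mathcal A$ that does not depend on the state of $i$. Meanwhile $Z$ decreases at rate $Z$ and increases at a rate $a(\xi)$ that is nondecreasing in $\xi$.

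Let $\tau$ be the hitting time of $\{Z=n\}$, and put $\varphi_j(\xi)=\E[1-e^{-\tau}\mid\xi(0)=\xi,\ Z(0)=j]$. By monotone coupling, $\varphi_{n-1}$ is nonincreasing in $\xi$. Also $\varphi_n=0$, and
\begin{equation}\label{eq:backward}
\mathcal A\varphi_j+a(\varphi_{j+1}-\varphi_j)+j(\varphi_{j-1}-\varphi_j)=\varphi_j-1,\qquad0\le j<n .
\end{equation}

We apply the generator of the whole system to two functions. For $\zeta\varphi_Z(\xi)$, the result is $-\zeta$ on $\{Z<n\}$, by \eqref{eq:backward}, and it is $n\zeta\varphi_{n-1}(\xi)$ on $\{Z=n\}$. For $\sum_{j=Z}^{n-1}\varphi_j(\xi)$, the result is $n\varphi_{n-1}(\xi)-(n-Z)$ in every state. This is immediate if $Z=n$, and otherwise follows by summing \eqref{eq:backward} over $Z\le j<n$. Both results have stationary mean zero, so
\[
\Prob(\zeta=1,\,Z<n)=n\,\E\big[\zeta\one\{Z=n\}\varphi_{n-1}(\xi)\big],\qquad n-m_n=n\,\E\varphi_{n-1}(\xi).
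\]
Lemma~\ref{lem:assoc} now gives $\Prob(\zeta=1,\,Z<n)\le p_k(n-m_n)$. Adding $p_k=\Prob(\zeta=1,\,Z=n)$ to both sides proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erlang}]
Let $a=\Erl_k^{-1}(p)$ and $p'=\Erl_{k-1}(a)>p$. Let $J=k-1-a(1-p')>0$, and take $\vartheta=J/(1+J)$. Denote the right side of the claimed inequality by $G(r,r')$. The Erlang recursion and the identity $\Erl_{k-1}'(a)=p'J/a$ give
\[
\frac{1-p}{kp}=\frac1{ap'},\qquad c_{k-1}'(p')=-\frac1{ap'J}.
\]
Hence the convex function $r'\mapsto G(r,r')$ has its minimum at $p'$, and $G(p,p')=1/a=c_k(p)$.

Suppose that $p'\le r<1$. Let $\mu=(1-r)/c_{k-1}(r)$ be the carried load of an Erlang server with capacity $k-1$ and blocking $r$. Carried load increases with offered load, so $\mu\ge k-1-J$. Therefore
\[
G(r,r')\ge G(r,r)=c_{k-1}(r)\,\frac{kJ+\mu}{k(1+J)}\ge\frac{k-1}k\,c_{k-1}(r)\ge c_k(r).
\]
The last step is the classical economy of scale. It holds because
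\[
\frac1{\Erl_k(kx)}=\sum_{n=0}^kx^{-n}\prod_{l<n}\Big(1-\frac lk\Big)
\]
increases with $k$. The case $r=1$ is trivial.

Finally, if $p\le r\le p'$, then $G(r,r')\ge G(r,p')$. The right side is affine in $r$, and we have shown that it is at least $c_k(r)$ at $r=p$ and at $r=p'$. Convexity of $c_k$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CJPB} D. Cuesta, M. Jonckheere, B. Prabhu, O. Brun. Retrials in loss systems: mean-field analysis, Erlang bounds, and power-of-$d$ comparison. arXiv:2611.06267 (2026).
\bibitem{Syski} R. Syski. \emph{Introduction to Congestion Theory in Telephone Systems}. Oliver and Boyd (1960).
\bibitem{BK} A. Z. Broder, A. R. Karlin. Multilevel adaptive hashing. \emph{Proc. SODA}, 43--53 (1990).
\bibitem{FKK} M. Farach-Colton, A. Krapivin, W. Kuszmaul. Optimal bounds for open addressing without reordering. arXiv:2501.02305 (2025).
\bibitem{Petkus} M. Petkus. MultiTable: a faster hash table at any physical load factor up to and including one. arXiv:2609.39233 (2026).
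\bibitem{Vocking} B. V\"ocking. How asymmetry helps load balancing. \emph{J. ACM} 50, 568--589 (2003).
\bibitem{LS} D. Los, T. Sauerwald. Balanced allocations with incomplete information: the power of two queries. \emph{Proc. ITCS} (2022).
\bibitem{KHK} Y. Kanizo, D. Hay, I. Keslassy. Hash tables with finite buckets are less resistant to deletions. \emph{Computer Networks} 56 (2012).
\bibitem{Xie} Q. Xie, X. Dong, Y. Lu, R. Srikant. Power of $d$ choices for large-scale bin packing: a loss model. \emph{Proc. ACM SIGMETRICS}, 321--334 (2015).
\bibitem{MBLW} D. Mukherjee, S. C. Borst, J. S. H. van Leeuwaarden, P. A. Whiting. Asymptotic optimality of power-of-$d$ load balancing in large-scale systems. \emph{Math. Oper. Res.} 45 (2020).
\bibitem{GTZ} D. Gamarnik, J. N. Tsitsiklis, M. Zubeldia. Delay, memory, and messaging tradeoffs in distributed service systems. \emph{Stochastic Systems} 8, 45--74 (2018).
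\bibitem{BBL} M. van der Boor, S. Borst, J. van Leeuwaarden. Optimal hyper-scalable load balancing with a strict queue limit. \emph{Performance Evaluation} 149--150 (2021).
\bibitem{Harris} T. E. Harris. A correlation inequality for Markov processes in partially ordered state spaces. \emph{Ann. Probab.} 5, 451--454 (1977).
\bibitem{Harel} A. Harel. Convexity properties of the Erlang loss formula. \emph{Oper. Res.} 38, 499--505 (1990).
\end{thebibliography}

\end{document}
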